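# Sample-Efficient Robust Multi-Agent Reinforcement Learning via Markov's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Mazumdar, Chi and Wierman (2024) bounded the number of samples that distributionally robust Nash value iteration (DR-NVI) needs to learn Nash, correlated and coarse correlated equilibria of a Markov game under total variation uncertainty. We give a short, self-contained proof of their bound. We compare the algorithm's estimates with a logarithm of the true value function. The sampling error is then controlled by Markov's inequality, and one backward induction finishes the proof. No variance is ever estimated. The argument also gives explicit constants and covers every accuracy $\varepsilon\in(0,H]$, where $H$ is the horizon.

## 1 Introduction

Agents trained together in a simulator are usually deployed in an environment that differs from it. Robust Markov games model this mismatch by letting each agent judge a policy by its worst return over a set of transition kernels (Kardeş et al., 2011; Zhang et al., 2020). A basic statistical problem is to determine how many simulator calls suffice to find an approximate equilibrium of such a game.

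### 1.1 Variance analysis in robust Markov games

Consider $n$ agents, $S$ states and horizon $H$, where agent $i$ has $A_i$ actions and total variation (TV) radius $\sigma_i$. Set

$$A:=\prod_{i=1}^n A_i,\qquad D:=\min\Big\{H,\ \frac1{\min_i\sigma_i}\Big\}.$$

The main theorem of Shi et al. (2024a, Theorem 1) states that DR-NVI finds an $\varepsilon$-robust equilibrium from $\widetilde O(SAH^3D/\varepsilon^2)$ samples when $\varepsilon\le\sqrt D$.

The difficulty is to obtain $D$ in place of the $D^2$ given by Hoeffding's inequality. The original proof applies Bernstein's inequality on a net and propagates the errors along two sequences of worst-case kernels. It then bounds five terms, using two total-variance lemmas, a comparison of variances under different kernels, and a self-bounding inequality. This leads to a question:

> *Does the sharp rate require any accounting of variances?*

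### 1.2 Main contributions

We show that it does not.

- *A short proof.* Let $\phi(x)=\lambda^{-1}\log(1+\lambda x)$. Markov's inequality compares the empirical robust backup of $\phi(U)$ with $\phi$ of the true robust backup of $U$. This comparison can be iterated over the horizon. The two signs of $\lambda$ give the two sides of the error bound, and all three equilibrium notions are handled together.
- *A wider range.* The same proof covers all $\varepsilon\in(0,H]$ and all $\sigma_i\in[0,1]$, with the algorithm unchanged.

We retain two known elementary facts, the dual formula for a TV ball and a bound on the range of robust values, and we prove both. The lower bound of Shi et al. (2024a, Theorem 2) is a separate result that we neither use nor reprove.

**Notation.** Write $[k]=\{1,\dots,k\}$, $x\wedge y=\min\{x,y\}$ and $1/0=\infty$. The set of distributions on a finite set $\mathcal X$ is $\Delta(\mathcal X)$, and $pU=\sum_xp(x)U(x)$. Scalar functions and inequalities apply to vectors entrywise.

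## 2 Background: Standard Markov Games

A Markov game has a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$, and known rewards $r_{i,h}(s,a)\in[0,1]$ for $i\in[n]$ and $h\in[H]$. A kernel $P$ specifies a next-state distribution $P_{h,s,a}\in\Delta(\mathcal S)$ for each step, state and joint action.

A joint Markov policy $\pi$ specifies distributions $\pi_h(s)\in\Delta(\mathcal A)$. It is a *product policy* if each of these is a product over the agents. Its value to agent $i$ is

$$V^{\pi,P}_{i,h}(s)=\mathbb E_{\pi,P}\Big[\sum_{t=h}^H r_{i,t}(s_t,a_t)\ \Big|\ s_h=s\Big].$$

## 3 Robust Markov Games

### 3.1 Robust values

Fix a nominal kernel $P^0$. The robust value $V^\pi_{i,h}(s)$ is the minimum of $V^{\pi,P}_{i,h}(s)$ over all kernels $P$ whose rows each lie within TV distance $\sigma_i$ of the corresponding row of $P^0$. Define the robust backup

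$$T^\sigma_pU:=\min\big\{qU:\ q\in\Delta(\mathcal S),\ \tfrac12\|q-p\|_1\le\sigma\big\}.$$

It is monotone in $U$ and satisfies $T^\sigma_p(U+c)=T^\sigma_pU+c$ for constants $c$. With $V^\pi_{i,H+1}=0$, the robust Bellman equations (Iyengar, 2005) read

$$Q^\pi_{i,h}(s,a):=r_{i,h}(s,a)+T^{\sigma_i}_{P^0_{h,s,a}}V^\pi_{i,h+1},\qquad V^\pi_{i,h}(s)=\mathbb E_{a\sim\pi_h(s)}Q^\pi_{i,h}(s,a).\tag{1}$$

Indeed, by backward induction every admissible kernel yields at least the solution of this recursion, and choosing a minimizer in each row yields equality.

### 3.2 Solution concepts

For $\mu\in\Delta(\mathcal A)$ and $g:\mathcal A_i\to\mathcal A_i$, let $g\diamond\mu$ be the law of $(g(a_i),a_{-i})$ when $a\sim\mu$. The equilibrium notions allow agent $i$ the following deviations $\pi'$ from $\pi$.

- *Robust coarse correlated equilibrium (CCE).* Agent $i$ plays any Markov policy independently of the others, who keep their joint marginal under $\pi$.
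- *Robust Nash equilibrium (NE).* The deviations are the same, and $\pi$ must be a product policy.
- *Robust correlated equilibrium (CE).* Agent $i$ chooses maps $g_{h,s}:\mathcal A_i\to\mathcal A_i$, and $\pi'_h(s)=g_{h,s}\diamond\pi_h(s)$.

In each case, $\pi$ is an $\varepsilon$-robust equilibrium if

$$\mathsf{gap}(\pi):=\max_{i,s}\ \max_{\pi'\text{ a deviation of }i}\big\{V^{\pi'}_{i,1}(s)-V^\pi_{i,1}(s)\big\}\le\varepsilon .$$

Let $\mathcal G_i$ consist of the constant maps $\mathcal A_i\to\mathcal A_i$ for NE and CCE, and of all such maps for CE. For every deviation, $\pi'_h(s)$ is then a mixture of the distributions $g\diamond\pi_h(s)$ with $g\in\mathcal G_i$.

### 3.3 Sampling from a generative model

The learner draws $N$ states from each row $P^0_{h,s,a}$, with all draws independent. The total number of samples is $N_{\mathsf{all}}=HSAN$. Let $\widehat P^0_{h,s,a}$ be the empirical distribution of the draws from that row.

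## 4 Algorithm and Theory

### 4.1 The DR-NVI algorithm

The algorithm of Shi et al. (2024a) starts from $\widehat V_{i,H+1}=0$. For $h=H,\dots,1$ it computes

$$\widehat Q_{i,h}(s,a)=r_{i,h}(s,a)+T^{\sigma_i}_{\widehat P^0_{h,s,a}}\widehat V_{i,h+1},\qquad \widehat V_{i,h}(s)=\mathbb E_{a\sim\widehat\pi_h(s)}\widehat Q_{i,h}(s,a),\tag{2}$$

and it outputs $\widehat\pi$. Here $\widehat\pi_h(s)$ is the NE, CCE or CE that a subroutine returns for the one-shot game with payoffs $\{\widehat Q_{i,h}(s,\cdot)\}_{i\in[n]}$. Thus $\widehat\pi$ is a product policy in the NE case, and in every case

$$\widehat V_{i,h}(s)\ \ge\ \mathbb E_{a\sim g\diamond\widehat\pi_h(s)}\widehat Q_{i,h}(s,a)\qquad\text{for all }g\in\mathcal G_i.\tag{3}$$

The subroutine may select among equilibria by any rule. If it is randomized, we condition on its random seeds, which are independent of the samples.

### 4.2 Sample complexity

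The following theorem is proved in Appendix B.

**Theorem 1.** *Let $\sigma_1,\dots,\sigma_n\in[0,1]$, $\delta\in(0,1)$ and $\varepsilon\in(0,H]$. Run DR-NVI with an NE, CCE or CE subroutine. If*

$$N_{\mathsf{all}}\ \ge\ \frac{128\,SAH^3D}{\varepsilon^2}\,\log\frac{2nHS^2A}{\delta},\tag{4}$$

*then with probability at least $1-\delta$ its output is an $\varepsilon$-robust NE, CCE or CE, respectively.*

**Recovering the original statement.** Shi et al. (2024a) assume $\sigma_i>0$, $\varepsilon\le\sqrt D$ and

$$N_{\mathsf{all}}\ge \frac{C_1SAH^3D}{\varepsilon^{2}}\log\frac{18SAnHN}{\delta}$$

for some universal constant $C_1$. We have $\sqrt D\le H$, and the logarithm in (4) is at most twice theirs. Hence Theorem 1 implies their theorem with $C_1=256$.

**No burn-in.** The original restriction on $\varepsilon$ comes from needing $N\gtrsim H^2$ to absorb error terms. No such step occurs here. When $\varepsilon$ is a constant multiple of $H$, it suffices to take $\widetilde O(D)$ samples per row.

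**Technical insights.** Since $\phi(x)=x-\lambda x^2/2+\cdots$, moving an expectation inside $\phi$ changes the result by about $\lambda/2$ times a variance. This matches the variance term in a Chernoff bound with parameter $\lambda$. For the logarithm the cancellation is exact, so neither quantity has to be computed. What remains is a confidence term of order $1/(|\lambda|N)$ per step, and an average error of order $|\lambda|D$ per step because $\phi'$ is not exactly $1$. Balancing the two gives a total error of $\widetilde O(H\sqrt{D/N})$.

## 5 Related Works

**Robust Markov games.** The model, algorithm and rate studied here are those of Shi et al. (2024a), whose proof is the only earlier one we know for this theorem. From them we take Lemma 2 and the idea of centering values at their minimum. Both have single-agent precedents in Shi et al. (2023). The dual formula in Lemma 1 goes back to Iyengar (2005).

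Later work reduces the dependence on the number of joint actions by using other algorithms. Jiao and Li (2024) learn a CCE over the full accuracy range for contamination sets, where the backup is affine in the nominal row. Shi et al. (2024b) treat policy-dependent TV sets, and Wang (2026) treats the present model. Both learn a CCE at rate $\varepsilon^{-4}$. These results do not imply Theorem 1.

**Variance arguments in reinforcement learning.** The standard route to sharp horizon dependence combines Bernstein's inequality with the law of total variance (Azar et al., 2013). For non-robust Markov decision processes, Li et al. (2020) reach the full accuracy range by applying Bernstein bounds to a sequence of auxiliary value vectors.

The closest precedent for our induction is the quasi-optimism argument of Lee and Oh (2025) for online, non-robust learning. They carry a quadratic function of the optimal value through a backward induction to absorb the variance term of Freedman's inequality. Our logarithm plays the role of their quadratic and also supplies the concentration bound.

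**Logarithmic transforms.** Applying Markov's inequality to a product of the form $\prod_j(1+\lambda X_j)$ is a known device, related to the estimator of Catoni (2012) and to confidence bounds by betting (Waudby-Smith and Ramdas, 2024). Inequality (9) below is the one behind logarithmic smoothing in off-policy evaluation (Sakhi et al., 2024). Our contribution is to pass it through the robust Bellman recursion, using the transform only in the analysis.

## 6 Conclusion

The guarantee for DR-NVI follows from Markov's inequality and a backward induction on logarithmically transformed values, and it holds over the whole accuracy range. The proof uses the independence of the samples at different steps. Discounted problems reuse the same samples at every step and would need a further argument.

## Appendix A: Preliminaries

When an agent $i$ and a policy $\pi$ are fixed, we drop them from the notation. We write $\sigma=\sigma_i$, $T_p=T_p^\sigma$ and

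$$B:=\min\{H,1/\sigma\},\qquad m_h:=\min_sV_h(s),\qquad U_h:=V_h-m_h,\qquad d_h:=m_h-m_{h+1}.$$

Note that $B\le D$ and $\sigma B\le1$. The following two known facts are proved in Appendix B.2.

**Lemma 1 (dual formula).** *If $p\in\Delta(\mathcal S)$ and $\min_sU(s)=0$, then*

$$T_pU=\max_{\alpha\in U(\mathcal S)}\{p(U\wedge\alpha)-\sigma\alpha\}.$$

**Lemma 2 (range).** *For every policy and every $h\in[H]$, the quantities $Q_h-m_{h+1}$, $U_h$ and $d_h$ take values in $[0,B]$.*

## Appendix B: Proof of Theorem 1

For $0<|\lambda|\le1/(2B)$, define

$$\phi(x):=\frac{\log(1+\lambda x)}{\lambda},\qquad x\in[-B,B].$$

To treat both signs of $\lambda$ together, write $x\preceq y$ for $\lambda x\le\lambda y$. Thus **$\preceq$ means $\le$ when $\lambda>0$ and $\ge$ when $\lambda<0$**. In either case it is preserved by sums, averages, maxima and $T_p$.

The function $\phi$ is increasing, $\phi(0)=0$ and $\phi(x)\preceq x$. The function $\lambda\phi$ is concave. Also $|\phi'(x)-1|=|\lambda x|/(1+\lambda x)\le2|\lambda|B$, so

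$$\phi(x)+t\ \preceq\ \phi(x+t)+2\lambda B|t|\qquad\text{whenever }x,\ x+t\in[-B,B].\tag{5}$$

The next lemma is our only concentration estimate. Its proof is also in Appendix B.2.

**Lemma 3 (one backup).** *Fix $\iota>0$ and $U:\mathcal S\to[0,B]$ with $\min_sU(s)=0$. Let $\widehat p$ be the empirical distribution of $N$ independent draws from $p$. With probability at least $1-Se^{-\iota}$,*

$$T_{\widehat p}\,\phi(U)\ \preceq\ \phi(T_pU)+\frac{\iota}{\lambda N}+4\lambda B.\tag{6}$$

### B.1 Proof for robust NE, CCE and CE

**Step 1: reducing to two comparisons per agent.** Define a deviation $\pi^i$ of agent $i$ backward in $h$. Set $\pi^i_h(s)=g\diamond\widehat\pi_h(s)$, where $g\in\mathcal G_i$ maximizes $\mathbb E_{a\sim g\diamond\widehat\pi_h(s)}Q^{\pi^i}_{i,h}(s,a)$ and ties are broken in a fixed order. This is well defined because $Q^{\pi^i}_{i,h}$ involves the policy only at later steps.

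Every deviation $\pi'$ of agent $i$ uses mixtures of the distributions $g\diamond\widehat\pi_h(s)$. So (1), monotonicity and backward induction give $V^{\pi'}_{i,h}\le V^{\pi^i}_{i,h}$. It therefore suffices to show, for each $i$, that

$$\widehat V_{i,1}\le V^{\widehat\pi}_{i,1}+\varepsilon/2\qquad\text{and}\qquad \widehat V_{i,1}\ge V^{\pi^i}_{i,1}-\varepsilon/2.\tag{7}$$

Accordingly, fix $i$ and one of the two pairs

$$(\pi,\lambda)=\Big(\widehat\pi,\ \frac{\varepsilon}{32HB}\Big)\qquad\text{or}\qquad(\pi,\lambda)=\Big(\pi^i,\ -\frac{\varepsilon}{32HB}\Big).$$

Since $\varepsilon\le H$, we have $|\lambda|\le1/(2B)$. By (2) for the first pair and (3) for the second,

$$\widehat V_h(s)\preceq\mathbb E_{a\sim\pi_h(s)}\widehat Q_h(s,a).\tag{8}$$

**Step 2: fixing the good event.** Let $\iota=\log(2nHS^2A/\delta)$. Both policies are built backward, so $U_{h+1}$ depends only on the samples at steps after $h$. It is therefore independent of $\widehat P^0_{h,s,a}$.

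Condition on those later samples and apply Lemma 3 with $U=U_{h+1}$ and $p=P^0_{h,s,a}$, as Lemma 2 permits. Take a union bound over the $n$ agents, the two pairs and the $HSA$ rows. All these instances of (6) hold with probability at least $1-2nHS^2Ae^{-\iota}=1-\delta$. We work on this event.

**Step 3: the backward induction.** We claim that

$$\widehat V_h\preceq m_h+\phi(U_h)+c_h,\qquad\text{where}\quad c_{H+1}:=0,\quad c_h:=c_{h+1}+\frac{\iota}{\lambda N}+2\lambda B(3+d_h).$$

Both sides vanish at step $H+1$. Assume the claim at step $h+1$. Fix $(s,a)$, and abbreviate $r=r_h(s,a)$, $p=P^0_{h,s,a}$ and $\widehat p=\widehat P^0_{h,s,a}$. Then

$$\begin{aligned}
\widehat Q_h(s,a)
&\overset{\rm(i)}{\preceq} r+m_{h+1}+T_{\widehat p}\,\phi(U_{h+1})+c_{h+1}\\
&\overset{\rm(ii)}{\preceq} m_h+\phi(T_pU_{h+1})+(r-d_h)+c_{h+1}+\frac{\iota}{\lambda N}+4\lambda B\\
&\overset{\rm(iii)}{\preceq} m_h+\phi\big(Q_h(s,a)-m_h\big)+c_h .
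\end{aligned}$$

Here (i) inserts the induction hypothesis into (2), and (ii) is (6). Step (iii) is (5) with $x=T_pU_{h+1}\in[0,B]$ and $t=r-d_h$. For this choice $|t|\le1+d_h$, and $x+t=Q_h(s,a)-m_h\in[-B,B]$ by (1) and Lemma 2.

Now average over $a\sim\pi_h(s)$. By (8) and Jensen's inequality for the concave function $\lambda\phi$,

$$\widehat V_h(s)\preceq m_h+\phi\big(V_h(s)-m_h\big)+c_h,$$

which is the claim at step $h$.

**Step 4: adding the errors.** Since $\phi(U_1)\preceq U_1$, the claim gives $\widehat V_1\preceq V_1+c_1$. We have $\sum_hd_h=m_1\in[0,H]$, and (4) gives $N\ge128H^2B\iota/\varepsilon^2$. Hence

$$|c_1|\le\frac{H\iota}{|\lambda|N}+8|\lambda|BH=\frac{32H^2B\iota}{\varepsilon N}+\frac\varepsilon4\le\frac\varepsilon2 .$$

The two pairs $(\pi,\lambda)$ give the two inequalities in (7), and the theorem follows. ∎

### B.2 Proofs of the auxiliary lemmas

**Proof of Lemma 1.** For $q$ in the TV ball and $\alpha\ge0$, the bounds $0\le U\wedge\alpha\le\alpha$ give

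$$qU\ge q(U\wedge\alpha)\ge p(U\wedge\alpha)-\sigma\alpha.$$

For equality, let $\alpha$ be the smallest value of $U$ with $p(U>\alpha)\le\sigma$. Then $p(U\ge\alpha)\ge\sigma$. Remove total mass $\sigma$ from $p$, taking all the mass on $\{U>\alpha\}$ and the rest from $\{U=\alpha\}$, and place it on a zero of $U$. The resulting $q$ lies in the ball and satisfies $qU=p(U\wedge\alpha)-\sigma\alpha$. ∎

**Proof of Lemma 2.** We argue backward from $U_{H+1}=0$. If $U_{h+1}\le B$, then Lemma 1 gives $0\le T_pU_{h+1}\le(1-\sigma)B$ for every $p$. Using (1), $Q_h\le H$ and $m_{h+1}\ge0$, we obtain

$$0\le Q_h-m_{h+1}\le\min\{H,\ 1+(1-\sigma)B\}\le B.$$

The last inequality holds because $B=H$ or $\sigma B=1$. Averaging over actions shows that $V_h-m_{h+1}=U_h+d_h$ takes values in $[0,B]$. Since $\min_sU_h(s)=0$, so do $d_h$ and $U_h$. ∎

**Proof of Lemma 3.** Let $s_1,\dots,s_N$ be the draws. Fix $\alpha\in U(\mathcal S)$ and put $X=U\wedge\alpha$. The random variable

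$$\prod_{j=1}^N\frac{1+\lambda X(s_j)}{1+\lambda\,pX}=\exp\Big(\lambda N\big[\widehat p\,\phi(X)-\phi(pX)\big]\Big)$$

is positive and has mean $1$. By Markov's inequality, it exceeds $e^\iota$ with probability at most $e^{-\iota}$. So with probability at least $1-Se^{-\iota}$, for all $\alpha\in U(\mathcal S)$,

$$\widehat p\,\phi(X)\preceq\phi(pX)+\frac{\iota}{\lambda N}.\tag{9}$$

Next apply (5) twice, with $(x,t)=(0,\alpha)$ and then with $(x,t)=(pX,-\sigma\alpha)$. Since $\sigma\alpha\le\sigma B\le1$,

$$\phi(pX)-\sigma\phi(\alpha)\ \preceq\ \phi(pX)-\sigma\alpha+2\lambda B\ \preceq\ \phi(pX-\sigma\alpha)+4\lambda B .$$

Combining this with (9) and $\phi(X)=\phi(U)\wedge\phi(\alpha)$ yields

$$\widehat p\big(\phi(U)\wedge\phi(\alpha)\big)-\sigma\phi(\alpha)\ \preceq\ \phi\big(p(U\wedge\alpha)-\sigma\alpha\big)+\frac{\iota}{\lambda N}+4\lambda B .$$

Take the maximum of each side over $\alpha\in U(\mathcal S)$. By Lemma 1 applied to $\phi(U)$, the left side becomes $T_{\widehat p}\,\phi(U)$. By Lemma 1 applied to $U$ and the monotonicity of $\phi$, the first term on the right becomes $\phi(T_pU)$. This is (6). ∎
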